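\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\ER}{\mathsf{ER}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\alg}{\textsc{Codeshare}}

\title{Optimal Private Accuracy from Heterogeneous Clients\\
with $\tO(d+d^2/M)$ Bits per Client}
\author{Claude}
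\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private stochastic convex optimization in $\R^d$ with an untrusted server and $M$ clients. Each client holds $N$ samples from its own distribution, and the losses are convex and Lipschitz. We attain the minimax private excess risk, up to logarithmic factors, with an average upload of $\tO(d+d^2/M)$ bits per client. No smoothness and no similarity between the clients is assumed. The best earlier bound without polynomial dependence on the accuracy was $\tO(d^2)$. We also give a bound for every coarser accuracy, and a converse for all interactive protocols. The two match whenever $M\ge d$, and for every $M$ in the high-privacy regime. In these regimes they determine the whole accuracy-communication-privacy trade-off. The algorithm is a cutting-plane method in which each cut comes from one small group of clients, found by a private binary search.
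\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A server and $M$ clients wish to minimize
\begin{equation}\label{eq:obj}
\cL(x)=\frac1M\sum_{m=1}^M \E_{z\sim\cP_m}[\ell(x;z)]
\end{equation}
over a compact convex set $\cX\subset\R^d$. Client $m$ holds $N$ independent samples from $\cP_m$. The loss is convex and Lipschitz, and the distributions $\cP_1,\dots,\cP_M$ are unrelated. This is the basic convex model of federated learning with heterogeneous data. Two constraints limit the accuracy that can be reached.

\paragraph{Privacy.} The clients do not trust the server, so everything they upload must be $(\eps,\delta)$-differentially private \cite{DMNS}. With unlimited communication, the best excess risk is
\begin{equation}\label{eq:floor}
\alpha_\star:=\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt M\,N\eps},
\end{equation}
up to logarithmic factors \cite{LR,GLZW}.

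\paragraph{Communication cost.} The known algorithms that reach $\alpha_\star$ on heterogeneous data collect a $d$-dimensional vector from every client in every round. The reason is that the gradient of one client says little about the gradient of $\cL$, however large $N$ is. Gao, Lowy, Zhou and Wright \cite{GLZW} use $\tO(1/\alpha_\star)$ such rounds. Salgia, Pavlovic, Chi and Zhao \cite{SPCZ} use a cutting-plane method with $\tO(d)$ rounds, so each client uploads $\tO(d^2)$ bits.

\paragraph{The three-way trade-off.} Salgia et al.\ asked for the exact trade-off between accuracy, communication and privacy. The natural benchmark is the case of linear losses. There the task is to estimate a mean, and one private vector per client is enough. Does a general convex loss force each client to upload many vectors? We show that it does not, once the number of clients reaches the dimension.

\subsection{Main results}

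\begin{itemize}
\item \emph{Optimal accuracy with $\tO(d+d^2/M)$ bits per client.} Our algorithm, \alg, is $(\eps,\delta)$-private and has excess risk $\tO(\alpha_\star)$ for arbitrary $\cP_1,\dots,\cP_M$ and every $\eps\le1$. All clients together upload $\tO(Md+d^2)$ bits. This saves a factor $\min\{M,d\}$ over the bound of \cite{SPCZ}. More generally, every accuracy $\alpha$ that exceeds $\alpha_\star$ by a polylogarithmic factor is reached with
\begin{equation}\label{eq:introcost}
\tO\Big(1+\frac dM\min\Big\{\frac1{\alpha^2},\ \frac{\sqrt M}{\alpha},\ M+d\Big\}\Big)
\end{equation}
bits per client (Theorem~\ref{thm:upper}). This expression does not involve $\eps$.

\item \emph{The complete trade-off for $M\ge d$.} We prove a converse for all interactive protocols (Theorem~\ref{thm:lower}). If $M\ge d$ or $\alpha\ge1/\sqrt M$, then accuracy $\alpha$ costs $\min\{d,\,d/(M\alpha^2)\}$ bits per client, up to logarithmic terms (Corollary~\ref{cor:tradeoff}). In these regimes privacy determines which accuracies are attainable and has no further effect on their cost. The second condition covers the whole high-privacy regime $N\eps\le\sqrt d$.
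\end{itemize}

When $M\ll d$ and $\alpha\ll1/\sqrt M$, we prove the upper bound \eqref{eq:introcost} but not a matching converse. Table~\ref{tab:compare} compares the algorithms.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Bits per client & Conditions\\
\midrule
Gao et al.\ \cite{GLZW} & $d\,k_\star\sqrt M$ & convex Lipschitz losses\\
Salgia et al.\ \cite{SPCZ} & $d^2$ & convex $\cL$, isotropic noise, $N\gtrsim d$, $\eps\lesssim1/\sqrt d$\\
This paper & $1+d\min\{k_\star^2,\ k_\star,\ 1+d/M\}$ & convex Lipschitz losses, $N\gtrsim\log M$\\
\bottomrule
\end{tabular}
\caption{Cost of excess risk $\tO(\alpha_\star)$, with $k_\star=\min\{\sqrt N,\,N\eps/\sqrt d\}$. Logarithmic factors are omitted, and each vector in \cite{GLZW} is counted as $d$ bits.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\paragraph{Private convex optimization.} The optimal centralized rate is due to Bassily et al.\ \cite{BFTT}. Lowy and Razaviyayn \cite{LR} obtained the rate \eqref{eq:floor} for identically distributed clients, and Gao et al.\ \cite{GLZW} extended it to heterogeneous clients. The latter work combines the localization method of Feldman, Koren and Talwar \cite{FKT} with the stability of regularized empirical minimizers \cite{BE,SSSS}. Our outer loop is a version of that argument.

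\paragraph{Mean estimation.} The three-way trade-off for mean estimation with one sample per client was found by Chen, Kairouz and \"Ozg\"ur \cite{CKO}. Lower bounds for interactive protocols with few bits appear in \cite{BGMNW,BHO}, and score arguments for private estimators appear in \cite{CWZ}. See \cite{APP} for recent lower bounds on private federated estimation. Our converse assembles these known techniques.

\paragraph{Communication-efficient optimization.} Tsitsiklis and Luo \cite{TL} began the study of the bit complexity of convex optimization; see also \cite{AS,VWW}. Without privacy, Ghadiri et al.\ \cite{GLPSWY} use $\tO(d+d^2/M)$ bits per client for least squares, and $\tO(d^2)$ for general convex functions of all $d$ variables. They build on Dong et al.\ \cite{DJLPY}. Both papers give each summand an auxiliary variable, a device familiar from multicut methods \cite{BL}, and we use it too.

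From \cite{SPCZ} we take two ideas. A noisy cut has to be accurate only in a few directions, and the best iterate can be selected from noisy function values. The middle term of \eqref{eq:introcost} comes from a private version of Defazio's Point-SAGA \cite{Def}.

\paragraph{Notation.} All norms are Euclidean, and $\cB$ is the unit ball of $\R^d$. Throughout, $\eps\in(0,1]$, $\delta\in(0,1/3]$ and $\Gamma:=\ln(3MNd/\delta)$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\Gamma$. The letters $c,C,C_0$ denote positive numerical constants. A random vector $\xi$ has \emph{variance proxy} $\tau^2$ if $\E e^{\ip{\lambda}{\xi}}\le e^{\tau^2\|\lambda\|^2/2}$ for all $\lambda$.

\section{Problem Formulation}\label{sec:model}

\paragraph{Stochastic convex optimization.} The objective is \eqref{eq:obj}, and all $MN$ samples are independent. The domain $\cX$ and the loss $\ell$ are known to everyone.

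\begin{assumption}\label{ass}
The set $\cX$ is compact and convex, with diameter at most $1$. For every $z$, the function $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\cX$.
\end{assumption}

Other diameters and Lipschitz constants follow by scaling.

\paragraph{Accuracy.} An algorithm $\cA$ with output $\widehat x\in\cX$ has excess risk
\[
\ER(\cA):=\sup_{\cP_1,\dots,\cP_M}\Big(\E\,\cL(\widehat x)-\min_{x\in\cX}\cL(x)\Big).
\]

\paragraph{Communication cost.} We use the blackboard model. The \emph{transcript} $\Pi$ consists of a public random string and the bits uploaded so far. At each step the server, based on the transcript, either stops and outputs $\widehat x$ or names a client. That client appends a bit, which may depend on the transcript, its data and its private randomness. Broadcasts by the server are free. As in \cite{SPCZ}, we measure the average upload:
\[
\CC(\cA):=\frac1M\sup_{\text{datasets}}\E[\text{total number of uploaded bits}].
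\]

\paragraph{Differential privacy.} We protect each record against an observer of all messages.

\begin{definition}
An algorithm is $(\eps,\delta)$-private if, for any two inputs that differ in one record of one client, the transcripts $\Pi,\Pi'$ satisfy $\Pr(\Pi\in O)\le e^\eps\Pr(\Pi'\in O)+\delta$ for every event $O$.
\end{definition}

This is record-level privacy without a trusted server, as in \cite{LR,GLZW}. It is also the guarantee addressed by the client-by-client privacy analysis of \cite{SPCZ}.

\section{Lower Bound}

We begin with the converse. It already holds for linear losses.

\begin{theorem}\label{thm:lower}
Let $\delta\le\eps^2/d$. There are a domain and a linear loss satisfying Assumption~\ref{ass} such that every $(\eps,\delta)$-private algorithm with $\CC(\cA)\le B$ has
\[
\ER(\cA)\ \ge\ c\,\min\bigg\{1,\ \alpha_\star+\sqrt{\frac d{MB}}\cdot\mathbf 1\Big\{B\le\frac d{768}\Big\}\bigg\}.
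\]
The bound given by the term in $B$ also holds for algorithms that are not private.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\paragraph{The effect of heterogeneity.} The term in $B$ does not decrease with $N$. With fewer than $d/768$ bits per client, the risk is at least of order $1/\sqrt M$ even if every client knows its distribution exactly.

\paragraph{Comparison with an earlier converse.} Theorem~1 of \cite{SPCZ} asserts that the optimal accuracy requires $\Omega(d^2)$ bits per client, even without privacy. It is stated for clients whose stochastic gradients are all unbiased for $\cL$. That statement cannot hold as written, as the following standard protocol shows (compare \cite{ADFS}).

The clients run projected stochastic gradient descent one after another. Each performs $N$ steps and uploads the point of a $1/M$-net of $\cX$ nearest to its last iterate, together with its rounded average iterate. Each handover increases the squared distance to the minimizer by at most $2/M$. With unit gradient variance, the usual analysis therefore gives risk $O(1/\sqrt{MN})$ from $O(d\log M)$ bits per client. For $M=d\le N$ and large $d$, this contradicts the asserted bound. The protocol needs unbiased gradients from every client, so it does not apply to heterogeneous data.

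\paragraph{Proof idea.} The datasets remain independent given the transcript. Hence the Fisher information of the transcript about the mean of the data is a sum of one term per client. We bound this sum in three ways: by the number of samples, by the privacy constraint, and by the number of bits.

\section{Algorithm}

\paragraph{Cuts from small groups.} A cutting-plane method needs $\tO(d)$ cuts. If every cut is a subgradient of the whole objective, every client uploads $\tO(d)$ vectors. We instead split the clients into $G\approx\min\{M,d\}$ groups and take each cut from a single group. The price is $G$ extra variables, which at most doubles the dimension.

\paragraph{Algorithm design.} A group's answer averages out less privacy noise than an answer from all clients, by a factor $\sqrt G$. A typical group also answers $G$ times less often, so it can add less noise, again by a factor $\sqrt G$. The two effects cancel, and this is why the optimal rate is within reach. Two difficulties remain.

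First, the server must find a group whose cut is useful. Polling every group to the required precision in every iteration would exceed the privacy budget by a factor $G$. We use a binary search instead. It compares averages over many groups often, and averages over few groups rarely.

Second, the data decide which groups are asked, and one group may be asked in every iteration. We let the noise at each node of the search tree grow with the number of visits. A popular group then gives answers whose error is far above the target accuracy. The analysis shows that the extra variables absorb these errors, so that only their average over the groups matters.

\subsection{The center-of-gravity method in a lifted space}\label{sec:lift}

The algorithm repeatedly solves the following \emph{unit problem}. Client $m$ holds a fixed function $f_m$. It is an average of $n$ convex $1$-Lipschitz functions on $\R^d$ that vanish at the origin, one for each record. For a given $\alpha\in(0,1/2]$, let
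\begin{equation}\label{eq:unit}
F(x):=\frac1M\sum_{m=1}^Mf_m(x)+\frac\alpha2\|x\|^2,\qquad x^\circ:=\arg\min_{x\in\cB}F(x).
\end{equation}
A \emph{solver} must return, with probability at least $3/4$, a point of $\cB$ within distance $1/6$ of $x^\circ$. By strong convexity, any $x\in\cB$ with $F(x)\le F(x^\circ)+\alpha/72$ will do.

Let $D:=\lfloor\log_2\min\{M,d\}\rfloor$ and $G:=2^D$. Split the clients into $G$ groups, each of size at most $2M/G$. For a group $j$ and a vector $t\in\R^G$ with mean $\bar t$, put
\[
\phi_j(x):=\frac GM\sum_{m\in\text{group }j}f_m(x),\qquad
h_j(x,t):=\phi_j(x)+\frac\alpha2\|x\|^2-t_j+\bar t .
\]
Each $h_j$ is convex, and $\frac1G\sum_jh_j(x,t)=F(x)$ for every $t$. So at any point some group has $h_j(x,t)\ge F(x)$. On the other hand, at $x=x^\circ$ and $t=(\phi_j(x^\circ))_j$, every $h_j$ equals $F(x^\circ)$. A subgradient of that one group therefore separates a suboptimal point from this lifted optimum.

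We place the groups at the leaves of a complete binary tree of depth $D$. For a node $v$, let $|v|$ be the number of leaves below it, and let $h_v$ be the average of their functions $h_j$. A leaf counts as lying below itself. Thus $h_{\mathrm{root}}=F$, and $h_v$ is the mean of the functions at the two children of $v$.

We cut through centroids. By Gr\"unbaum's theorem \cite{Gru}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

\subsection{The \alg\ algorithm}

\paragraph{Releases.} Every upload has the same form. To \emph{release a vector at level $\sigma$}, a client adds independent $\mathcal N(0,\sigma^2)$ noise to each coordinate. It then rounds each coordinate, independently and without bias, to one of the two neighboring multiples of $\sigma$. It uploads each resulting integer $q$ in a prefix-free code of length $O(\log(2+|q|))$. A subgradient of $f_m$ always means the average of fixed choices of subgradients of its $n$ summands.

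\paragraph{The outer loop.} We first replace the loss by
\begin{equation}\label{eq:ext}
\widetilde\ell(x;z):=\frac12\Big(\min_{y\in\cX}\{\ell(y;z)+\|x-y\|\}+\mathrm{dist}(x,\cX)\Big),
\end{equation}
which is convex and $1$-Lipschitz on all of $\R^d$. Each client forms $I$ disjoint blocks of $n$ samples. Fix $c_0\in\cX$ and put $r_i:=2^{1-i}$. In phase $i=1,\dots,I$, client $m$ sets
\[
f_m(x):=\frac1{nr_i}\sum_{z\in\text{block }i}\Big(\widetilde\ell(c_{i-1}+r_ix;z)-\widetilde\ell(c_{i-1};z)\Big).
\]
A solver is run $J$ times independently. The server picks an output $x$ that is within $1/3$ of more than half of the outputs, or any output if there is no such point. It sets $c_i:=c_{i-1}+r_ix$. The final output is the projection of $c_I$ onto $\cX$.

There are three solvers. We use the tree solver, the proximal solver or the scalar solver according as $M+d$, $\sqrt M/\alpha$ or $1/\alpha^2$ is smallest.

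\paragraph{The tree solver.} This is the main component, and it is given in Algorithm~\ref{alg:tree}. The server forms every estimate by substituting released quantities for the true ones.

\begin{algorithm}[h]
\caption{The tree solver}\label{alg:tree}
\begin{algorithmic}[1]
\STATE $P_1\gets\cB\times[-(G+3),G+3]^G$, and $s_v\gets0$ for every node $v$
\FOR{$k=1,\dots,K$}
\STATE $(x^k,t^k)\gets$ the centroid of $P_k$, and $v\gets$ the root
\FOR{depth $0,1,\dots,D$}
\STATE $s_v\gets s_v+1$; every client below $v$ releases $f_m(x^k)$ at level $\sigma\sqrt{s_v}$
\STATE If $v$ is the root, store the resulting estimate $\widehat F_k$ of $F(x^k)$
\STATE If $v$ is not a leaf, use these releases to estimate $h_w(x^k,t^k)$ for both children $w$, and move $v$ to a child with the larger estimate
\ENDFOR
\STATE Let $j$ be the leaf reached; its clients release subgradients of $f_m$ at $x^k$ at level $\sigma\sqrt{s_j}$
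\STATE Let $\widehat g$ be the resulting estimate of a subgradient of $\phi_j$, and $q^k\gets(\widehat g+\alpha x^k,\ \frac1G\mathbf 1-e_j)$
\STATE $P_{k+1}\gets\{(x,t)\in P_k:\ip{q^k}{(x,t)-(x^k,t^k)}<0\}$; leave the loop if $q^k=0$
\ENDFOR
\RETURN the point $x^k$ with the smallest $\widehat F_k$
\end{algorithmic}
\end{algorithm}

\paragraph{The proximal solver.} Let $\gamma:=1/\sqrt M$. The server keeps vectors $x,y_1,\dots,y_M$, all initially zero. In each of $K$ iterations it picks a uniformly random client $m$ and sends it $w:=x+\gamma(y_m-\frac1M\sum_iy_i)$. The client computes
\[
p:=\arg\min_{u\in\cB}\Big\{f_m(u)+\frac\alpha2\|u\|^2+\frac1{2\gamma}\|u-w\|^2\Big\}.
\]
If it has been picked for the $s$-th time, it releases $p$ at level $\sigma\sqrt s$. The server replaces $x$ by the released vector and then sets $y_m:=(w-x)/\gamma$. The output is the average of the released vectors, projected onto $\cB$.

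\paragraph{The scalar solver.} Start from $x=0$. In each of $K$ iterations the server picks a uniformly random client and a uniformly random $u\in\{\pm1\}^d$. Let $g_1,\dots,g_n$ be the subgradients of that client's summands at $x$. The client clips each $\ip u{g_i}$ to $[-\zeta,\zeta]$ and averages the results. If it has been picked for the $s$-th time, it releases this number at level $\sigma\sqrt s$. On receiving $\widehat a$, the server replaces $x$ by the projection of $x-\eta(\widehat au+\alpha x)$ onto $\cB$. The output is the average of the $K$ query points.

\subsection{Setting the parameters}\label{sec:param}

The algorithm takes a target $\alpha\in(0,1/2]$. In each solver we write $H:=1+\ln K$.
\begin{itemize}
\item \emph{Outer loop.} We take $I:=\lceil\log_2(1/\alpha)\rceil$, $n:=\lfloor N/I\rfloor$ and $J:=\lceil8\ln(1/\alpha)\rceil$. The privacy budget of one run of a solver is $\rho:=\eps^2/(9J\ln(1/\delta))$. We abbreviate $\kappa:=\sqrt{d/(Mn^2\rho)}$.
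\item \emph{Tree solver.} We take $\omega:=\alpha/(1008\sqrt d)$, $K:=\lceil3d\ln((2d+6)/\omega^2)\rceil$ and $\sigma^2:=2(D+2)H/(n^2\rho)$.
\item \emph{Proximal solver.} We take $K:=M\lceil288/(\alpha\sqrt M)\rceil$ and $\sigma^2:=2\gamma^2H/(n^2\rho)$.
\item \emph{Scalar solver.} We take $K:=M+\lceil10^7d/\alpha^2\rceil$, $\zeta:=2\sqrt{\ln(10^7/\alpha)}$ and $\sigma^2:=2\zeta^2H/(n^2\rho)$. The step size is $\eta:=1/\sqrt{VK}$, where $V:=4d+16\zeta^2H\kappa^2K$.
\end{itemize}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds, $N\ge\log_2(4M)$ and $C\,\Gamma^5\alpha_\star\le\alpha\le1/2$. With the parameters of Section~\ref{sec:param}:
\begin{itemize}
\item \alg\ is $(\eps,\delta)$-private;
\item its excess risk is at most $20\alpha$;
\item its communication cost is
\[
O\Big(\Gamma^4\Big(1+\frac dM\min\Big\{\frac1{\alpha^2},\ \frac{\sqrt M}\alpha,\ M+d\Big\}\Big)\Big).
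\]
\end{itemize}
In particular, excess risk $\tO(\alpha_\star)$ is attainable with $\tO(d+d^2/M)$ bits per client.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{The trade-off.} Let $\CC^\star(\alpha)$ be the least cost of an $(\eps,\delta)$-private algorithm with excess risk at most $\alpha$, in the worst case over domains and losses that satisfy Assumption~\ref{ass}.

\begin{corollary}\label{cor:tradeoff}
Let $N\ge\log_2(4M)$ and $\delta\le\eps^2/d$. If $\alpha<c\min\{1,\alpha_\star\}$, then $\CC^\star(\alpha)=\infty$. If $C\,\Gamma^5\alpha_\star\le\alpha<c$, and either $M\ge d$ or $\alpha\ge1/\sqrt M$, then
\[
1+\CC^\star(\alpha)=\widetilde\Theta\Big(1+\min\Big\{d,\ \frac d{M\alpha^2}\Big\}\Big).
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower}. By the same theorem, risk $\alpha<c$ forces $B>d/768$ or $B\ge c^2d/(M\alpha^2)$. For the upper bound, apply Theorem~\ref{thm:upper} with $\alpha/20$. If $M\ge d$, then $\frac dM(M+d)\le2d$. If $\alpha\ge1/\sqrt M$, then $d/(M\alpha^2)\le d$.
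\end{proof}

For $M\ge d$ the picture is as follows. As the budget $B$ grows towards $d$, the risk falls like $\alpha_\star+\sqrt{d/(MB)}$. It then drops to $\alpha_\star$ within a polylogarithmic window around $B=d$, however large $N$ is. If $N\eps\le\sqrt d$, then $\alpha_\star\ge1/\sqrt M$, so the corollary applies for every $M$. The optimal accuracy then costs $\tO(1+N^2\eps^2)$ bits per client.

\paragraph{Other properties.} With the tree solver, the algorithm runs in $\tO(d)$ rounds, the same order as in \cite{SPCZ}. It uploads $\tO(M+d)$ subgradients in total, and all other messages are scalars. The analysis uses centroids only to ensure that each cut removes a constant fraction of the volume. Approximate centroids with this property can be computed in randomized polynomial time \cite{BV}.

\section{Discussions and Future Work}

With at least $d$ clients, private convex optimization on heterogeneous data needs no more upload than its linear special case, up to logarithmic factors. The $\tO(d)$ cuts are shared out among the clients, and so is their privacy cost.

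The characterization is incomplete when $M\ll d$ and $\alpha\ll1/\sqrt M$. There our converse gives $\Omega(d)$ bits per client, while the algorithm uses $\tO(d\min\{1/(\alpha\sqrt M),\,d/M\})$. The counts $\sqrt M/\alpha$ and $d$ in \eqref{eq:introcost} agree with the non-private lower bounds on oracle calls in high and low dimension \cite{WS,NY}. Those bounds do not apply to arbitrary messages. For $M=2$ and without privacy, the missing converse is essentially the problem posed by Tsitsiklis and Luo \cite{TL}.

Two features of the model also matter. Our bound is on the average upload, and a frequently chosen client may send up to $\tO(d^2)$ bits. It would be useful to know the trade-off under a hard cap for each client. We also use the convexity of each client's loss, whereas the algorithm of \cite{SPCZ} needs only $\cL$ to be convex. A cut from a single group need not be valid under that weaker assumption.

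\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We define two random families of instances, bound the risk from below in terms of the Fisher information of the transcript, and then bound that information.

\subsection{The instances}

Let $\cX=\frac12\cB$ and $\ell(x;z)=-\ip xz/\sqrt d$ for $z\in\{\pm1\}^d$. Let $Q_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. We draw $\theta$ uniformly from $[-a,a]^d$, where $a\le1/2$ is chosen below.
\begin{itemize}
\item In the \emph{first family}, $\cP_m=Q_\theta$ for all $m$.
\item In the \emph{second family}, we draw $w_1,\dots,w_M$ independently from $Q_\theta$, and $\cP_m$ is the point mass at $w_m$.
\end{itemize}
The score of one draw $z\sim Q_\theta$ has coordinates $(z_i-\theta_i)/(1-\theta_i^2)$. These are independent and centered. Each has absolute value at most $2$, has variance at most $4/3$, and lies in an interval of length at most $8/3$. Let $S_m$ be the sum of the scores of client $m$'s draws from $Q_\theta$. There are $N$ such draws in the first family and one in the second. Put $u_m:=\E_\theta[S_m\mid\Pi]$ and $U:=\sum_mu_m$.

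Given the public string, the probability of a sequence of uploads is a product of one factor per client, and each factor depends only on that client's data. So for fixed $\theta$ the datasets are independent given $\Pi$. For $m\ne m'$ it follows that $\E_\theta\ip{u_m}{u_{m'}}=\E_\theta\ip{S_m}{S_{m'}}=0$. Hence
\begin{equation}\label{eq:add}
\E_\theta\|U\|^2=\sum_m\E_\theta\|u_m\|^2 .
\end{equation}

\subsection{From information to risk}

Suppose that $\E_\theta\|U\|^2\le d\nu^2$ for all $\theta\in[-1/2,1/2]^d$, and take $a:=\frac12\min\{1,1/\nu\}$. The output is a function of $\Pi$, so $\partial_{\theta_i}\E_\theta\widehat x_i=\E_\theta[\widehat x_iU_i]$. Integration by parts in each $\theta_i$ gives
\[
\E\ip{\widehat x}\theta=\E\sum_i\frac{a^2-\theta_i^2}2\,\widehat x_iU_i\le\frac{a^2}4\nu\sqrt d\le\frac{a\sqrt d}8 .
\]
Also $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt d=a\sqrt d/2$. In the first family we obtain
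\begin{equation}\label{eq:risk1}
\ER(\cA)\ge\frac1{\sqrt d}\,\E\Big[\frac{\|\theta\|}2-\ip{\widehat x}\theta\Big]\ge\frac a8 .
\end{equation}
In the second family, $\theta$ is replaced in the objective by $\bar w:=\frac1M\sum_mw_m$. Jensen's inequality gives $\E\|\bar w\|\ge\E\|\theta\|$. Moreover,
\[
\E\ip{\widehat x}{\bar w-\theta}=\frac1M\,\E\sum_i(1-\theta_i^2)\,\widehat x_iU_i\le\frac{\nu\sqrt d}{2M}.
\]
So in the second family
\begin{equation}\label{eq:risk2}
\ER(\cA)\ge\frac a8-\frac\nu{2M}.
\end{equation}

\subsection{Bounding the information}

\paragraph{Samples.} In the first family, $\E_\theta\|u_m\|^2\le\E_\theta\|S_m\|^2\le\frac43Nd$. So we may take $\nu^2=\frac43MN$, and \eqref{eq:risk1} gives risk at least $c/\sqrt{MN}$.

\paragraph{Privacy.} We stay in the first family. Fix $\theta$ and $m$, and write $W:=\E_\theta\|u_m\|^2=\E_\theta\ip{u_m}{S_m}$. Let $s$ be the score of one record of client $m$. Let $\Pi'$ be the transcript obtained when this record is replaced by an independent copy. Put $Y:=\ip{u_m(\Pi)}s$ and $Y':=\ip{u_m(\Pi')}s$. Both are at most $4Nd$ in absolute value.

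The transcript $\Pi'$ has the law of $\Pi$ and is independent of $s$. So $\E Y'=0$ and $\E Y'^2\le\frac43W$. Condition on all records and on the copy, apply the definition of privacy to the tails of $Y$ and $Y'$, and integrate. This gives
\[
\E Y_+\le e^\eps\,\E Y'_++4Nd\delta,\qquad\E Y_-\ge e^{-\eps}\,\E Y'_--4Nd\delta .
\]
Therefore $\E Y\le(e^\eps-1)\E|Y'|+8Nd\delta\le2\eps\sqrt W+8N\eps^2$. Summing over the $N$ records yields $W\le2N\eps\sqrt W+8N^2\eps^2$, that is, $W\le16N^2\eps^2$. By \eqref{eq:add} we may take $\nu^2=16MN^2\eps^2/d$. Then \eqref{eq:risk1} gives risk at least $c\min\{1,\sqrt d/(\sqrt MN\eps)\}$.

\paragraph{Communication.} We now use the second family, and we do not use privacy. Fix $\theta$ and the public string. By Hoeffding's lemma, $S:=(S_1,\dots,S_M)$ has variance proxy $16/9$. Consider a complete sequence of uploads that has probability $p$, and let $u$ be the conditional mean of $S$ given this sequence. For all $\lambda$,
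\[
p\,e^{\ip\lambda u}\le\E_\theta e^{\ip\lambda S}\le e^{8\|\lambda\|^2/9}.
\]
Optimizing over $\lambda$ gives $\|u\|^2\le\frac{32}9\ln(1/p)$. The complete sequences form a prefix-free set, so their entropy in bits is at most their expected length. Averaging and using \eqref{eq:add}, we get $\E_\theta\|U\|^2\le\frac{32}9(\ln2)MB\le3MB$.

So we may take $\nu^2=3MB/d$. If $B\le d/768$, then $\nu^2\le M/256$, which implies $\nu/(2M)\le a/16$. Now \eqref{eq:risk2} gives risk at least $a/16\ge c\min\{1,\sqrt{d/(MB)}\}$.

The largest of the three bounds is at least a third of their sum. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first record some consequences of the hypotheses. Since $\alpha\ge1/\sqrt{MN}$ and $N\ge\log_2(4M)$, we have $I\le1+\frac12\log_2(MN)\le N$. Hence $n\ge N/(2I)$. The quantities $I,J,D,H$ and $\zeta^2$ are all $O(\Gamma)$, and so $\kappa=O(\Gamma^2\alpha_\star)$. For any given constant $C_0$, a sufficiently large $C$ therefore ensures that
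\begin{equation}\label{eq:cond}
\alpha\ge C_0\Gamma^3\kappa\qquad\text{and}\qquad\alpha^2Mn\ge1 .
\end{equation}

We use two elementary facts.
\begin{itemize}
\item[(F1)] Given the past, the error of a release at level $\sigma$ is centered and has variance proxy $2\sigma^2$. Indeed, the Gaussian noise contributes $\sigma^2$, and the rounding contributes $\sigma^2/4$ by Hoeffding's lemma. Simultaneous releases by different clients have independent errors.
\item[(F2)] Let two $\mu$-strongly convex functions differ by an $a$-Lipschitz function. Then their minimizers $p,p'$ over a closed convex set satisfy $\|p-p'\|\le a/\mu$. Indeed, adding the two quadratic growth inequalities gives $\mu\|p-p'\|^2\le a\|p-p'\|$.
\end{itemize}

\paragraph{Communication cost.} By Jensen's inequality, releasing a number $a$ at level at least $\sigma$ takes $O(\log(2+|a|/\sigma))$ bits in expectation. In all three solvers $|a|/\sigma\le N\sqrt M$. So each number costs $O(\Gamma)$ bits, and it remains to count the numbers in one run of a solver.

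In the tree solver, at most $2M/2^i$ clients lie below a node of depth $i$. One descent therefore releases at most $4M$ values. The subgradients at the leaf consist of at most $2Md/G\le4(M+d)$ numbers. Since $K=O(d\Gamma)$, a run releases $O(\Gamma d(M+d))$ numbers.

The proximal solver is used only when $\alpha\le1/\sqrt M$. It releases $dK=O(d\sqrt M/\alpha)$ numbers. The scalar solver releases $K=O(M+d/\alpha^2)$ numbers. There are $IJ=O(\Gamma^2)$ runs in all. Dividing by $M$ gives the stated bound.

\paragraph{Privacy.} Consider two inputs that differ in one record. Suppose that, for any fixed past, a vector released at level $\sigma$ differs by at most $\Delta$ between the two inputs. We then say that the release has \emph{charge} $\Delta^2/(2\sigma^2)$. Only the releases of one client in one phase need a nonzero charge.

In the tree solver, both values and subgradients have $\Delta=2/n$. A release on the $s$-th visit to a node thus has charge $\rho/((D+2)Hs)$. A client releases values at $D+1$ nodes and subgradients at one. Since $\sum_{s\le K}1/s\le H$, its total charge in one run is at most $\rho$, whichever nodes are visited.

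In the proximal solver $\Delta=2\gamma/n$ by (F2), and in the scalar solver $\Delta=2\zeta/n$. In both, a client's $s$-th release has charge $\rho/(Hs)$, so its total is again at most $\rho$. The total charge of the whole algorithm is therefore always at most $\bar\rho:=J\rho=\eps^2/(9\ln(1/\delta))$.

We finish with the standard argument for adaptively chosen Gaussian releases \cite{BS,FZ}. Add the unrounded noisy vectors to the transcript; the rounding does not otherwise depend on the data. The log-likelihood ratio between the two inputs is a sum $Z=\sum_iZ_i$ over releases. Under the first input and given the past, $Z_i\sim\mathcal N(\mu_i,2\mu_i)$, where $\mu_i$ is determined by the past and is at most the charge. Hence $\E\exp(\lambda Z-\lambda(\lambda+1)\sum_i\mu_i)=1$, and so $\E e^{\lambda Z}\le e^{\lambda(\lambda+1)\bar\rho}$ for all $\lambda\ge0$. Markov's inequality with $\lambda=\sqrt{\ln(1/\delta)/\bar\rho}$ gives
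\[
\Pr\Big(Z>\bar\rho+2\sqrt{\bar\rho\ln(1/\delta)}\Big)\le\delta .
\]
The threshold is at most $\eps/9+2\eps/3<\eps$. This implies $(\eps,\delta)$-privacy.

\paragraph{Accuracy.} The main point is the following lemma. Its three cases are proved in Sections~\ref{app:tree}--\ref{app:scalar}.

\begin{lemma}\label{lem:solver}
Assume \eqref{eq:cond} with a sufficiently large $C_0$. For every unit problem, the chosen solver returns a point within distance $1/6$ of $x^\circ$ with probability at least $3/4$.
\end{lemma}

\noindent\textbf{Step 1: Amplifying the success probability.} Fix the data and the earlier phases. By Hoeffding's inequality, more than half of the $J$ runs succeed, except with probability $e^{-J/8}\le\alpha$. In that case every successful output is eligible for selection. Every eligible output is within $1/3$ of a successful one, and hence within $1/2$ of $x^\circ$.

Let $c_i^\circ:=c_{i-1}+r_ix^\circ$ be the exact minimizer of phase $i$ in the original coordinates. Let $c_0^\circ$ minimize $\cL$ over $\cX$. Put $\Delta_i:=(\|c_i-c_i^\circ\|-r_{i+1})_+$. Then $\Delta_0=0$. For $i\ge1$ we always have $\Delta_i\le2r_i$, and $\Delta_i=0$ with probability at least $1-\alpha$. Thus $\E\Delta_i\le2\alpha r_i$.

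\medskip
\noindent\textbf{Step 2: Generalization in one phase.} Let $\widetilde\cL$ be the population objective for the loss \eqref{eq:ext}. Let $\widehat\cL_i$ be the average of this loss over the $Mn$ samples of phase $i$. Condition on the earlier phases, which are independent of these samples. The point $c_i^\circ$ minimizes
\[
\widehat\cL_i(x)+\frac\alpha{2r_i}\|x-c_{i-1}\|^2\qquad\text{over }c_{i-1}+r_i\cB .
\]
By (F2), replacing one sample moves $c_i^\circ$ by at most $2r_i/(\alpha Mn)\le2\alpha r_i$. Exchange each sample in turn with an independent copy from the same client's distribution. Since the loss is $1$-Lipschitz, this shows that $\E[\widetilde\cL(c_i^\circ)-\widehat\cL_i(c_i^\circ)]\le2\alpha r_i$.

Let $u$ be the projection of $c_{i-1}^\circ$ onto $c_{i-1}+r_i\cB$. It is fixed by the conditioning, and $\|u-c^\circ_{i-1}\|=\Delta_{i-1}$. By optimality, $\widehat\cL_i(c_i^\circ)\le\widehat\cL_i(u)+\alpha r_i/2$. Taking expectations,
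\[
\E\,\widetilde\cL(c_i^\circ)\le\E\,\widetilde\cL(c_{i-1}^\circ)+\E\Delta_{i-1}+\tfrac52\alpha r_i .
\]

\noindent\textbf{Step 3: Summing over the phases.} We have $\widetilde\cL(c_I)\le\widetilde\cL(c_I^\circ)+r_{I+1}+\Delta_I$. Also $r_{I+1}\le\alpha$ and $\sum_ir_i\le2$. Therefore
\[
\E\,\widetilde\cL(c_I)-\widetilde\cL(c_0^\circ)\le\alpha+\sum_{i=1}^I\big(2\alpha r_i+\tfrac52\alpha r_i\big)\le10\alpha .
\]
The first term in the parentheses in \eqref{eq:ext} is a $1$-Lipschitz extension of $\ell$. So the projection $\widehat x$ of $c_I$ satisfies $\cL(\widehat x)\le2\widetilde\cL(c_I)$, while $\cL(c_0^\circ)=2\widetilde\cL(c_0^\circ)$. The excess risk is thus at most $20\alpha$.

For the last sentence of the theorem, take $\alpha=C\Gamma^5\alpha_\star$. If this exceeds $1/2$, any fixed point of $\cX$ already has risk $\tO(\alpha_\star)$.\qed

\subsection{Proof of Lemma~\ref{lem:solver} for the tree solver}\label{app:tree}

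The functions $f_m$, and hence $x^\circ$, are fixed. Each $\phi_j$ is $2$-Lipschitz and vanishes at the origin. Put
\[
\tau_v(s):=\sigma\sqrt{\frac{8Gs}{M|v|}},\qquad\Lambda:=\sqrt{2\ln(40dK)},\qquad\beta:=\tau_{\mathrm{root}}(K)=\sigma\sqrt{\frac{8K}M}.
\]
We have $\Lambda=O(\Gamma^{1/2})$ and $\beta=O(\Gamma^{3/2}\kappa)$. So \eqref{eq:cond} gives
\begin{equation}\label{eq:small}
5\Lambda(D+1)\beta\le\alpha/144 .
\end{equation}

\noindent\textbf{Step 1: The errors of the estimates.} Consider the $s$-th visit to a node $v$, and a child $w$ of $v$. The error in the estimate of $h_w$ is $G/(M|w|)$ times a sum of at most $2M|w|/G$ release errors. By (F1), given the past, it has variance proxy
\[
\Big(\frac G{M|w|}\Big)^2\cdot\frac{2M|w|}G\cdot2\sigma^2s=\tau_v(s)^2 .
\]
In the same way, the error of $\widehat F_k$ has variance proxy at most $\beta^2$. On the $s$-th visit to a leaf $j$, the error $\xi$ of $\widehat g$ has variance proxy at most $\tau_j(s)^2$.

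Let $\cE$ be the event that the following hold in every iteration $k$, where $s$ denotes the current count of the node concerned:
\begin{itemize}
\item[(a)] at each internal node $v$ visited, both estimates have error at most $\Lambda\tau_v(s)$;
\item[(b)] $|\widehat F_k-F(x^k)|\le\Lambda\beta$;
\item[(c)] at the leaf $j$ reached, $\|\xi\|_\infty\le\Lambda\tau_j(s)$ and $|\ip\xi{x^\circ-x^k}|\le2\Lambda\tau_j(s)$.
\end{itemize}
These are $2D+d+2\le5d$ scalar conditions per iteration. Each fails with conditional probability at most $2e^{-\Lambda^2/2}=1/(20dK)$. Hence $\Pr(\cE)\ge3/4$. The rest of the proof is deterministic, and we assume that $\cE$ holds.

\medskip
\noindent\textbf{Step 2: The average error of a group.} From now on, $s_v$ denotes the count at the end of the run. For each leaf $j$ define
\[
b_j:=3\Lambda\sum_{v}\tau_v(s_v),
\]
where $v$ runs over the $D+1$ nodes on the path from the root to $j$. A single $b_j$ may be large. However, among the nodes of any one depth we have $\sum_v|v|=G$ and $\sum_vs_v\le K$. By the Cauchy--Schwarz inequality, the sum over these nodes satisfies
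\[
\frac1G\sum_v|v|\,\tau_v(s_v)=\frac\sigma G\sqrt{\frac{8G}M}\sum_v\sqrt{|v|\,s_v}\le\frac\sigma G\sqrt{\frac{8G}M}\sqrt{GK}=\beta .
\]
Summing over the depths, we obtain
\begin{equation}\label{eq:bbar}
\bar b:=\frac1G\sum_jb_j\le3\Lambda(D+1)\beta .
\end{equation}

\noindent\textbf{Step 3: A target that absorbs the errors.} We shift the lifted optimum by the vector $b$, and define
\[
Q:=\big\{(x,t):\ x\in(1-\omega)x^\circ+\omega\cB,\quad0\le t_j-\phi_j(x^\circ)-b_j\le\omega\ \text{ for all }j\big\}.
\]
This set depends on the whole run. That is harmless, because the event $\cE$ does not refer to it. By \eqref{eq:small} and \eqref{eq:bbar}, we have $0\le b_j\le G\bar b\le G$. Since $|\phi_j(x^\circ)|\le2$, it follows that $Q\subset P_1$.

Let $(x,t)\in Q$. Then $\|x-x^\circ\|\le2\omega$, and so
\[
\phi_j(x)-t_j\le4\omega-b_j,\qquad
\frac\alpha2\|x\|^2\le\frac\alpha2\|x^\circ\|^2+2\omega,\qquad
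\bar t\le\frac1G\sum_i\phi_i(x^\circ)+\bar b+\omega .
\]
Adding these inequalities gives, for every leaf $j$,
\begin{equation}\label{eq:target}
h_j(x,t)+b_j\le F(x^\circ)+\bar b+7\omega .
\end{equation}

\noindent\textbf{Step 4: Some point of the target is cut off.} Since $G\le d$,
\[
\frac{\mathrm{vol}(Q)}{\mathrm{vol}(P_1)}=\omega^d\Big(\frac\omega{2G+6}\Big)^G\ge\Big(\frac{\omega^2}{2d+6}\Big)^d\ge e^{-K/3}>(1-1/e)^K .
\]
If all $q^k$ are nonzero, Gr\"unbaum's theorem shows that $Q\not\subset P_{K+1}$. So there are an iteration $k$ and a point $(x,t)\in Q$ with
\begin{equation}\label{eq:cut}
\ip{q^k}{(x,t)-(x^k,t^k)}\ge0 .
\end{equation}
If some $q^k$ is zero, then \eqref{eq:cut} holds for that $k$ and every point of $Q$.

\medskip
\noindent\textbf{Step 5: That iterate is nearly optimal.} Let $j$ be the leaf reached in iteration $k$. At an internal node $v$, the estimate for the chosen child $w$ is at least the mean of the two estimates. By (a), and since $\tau_v$ is increasing, $h_w(x^k,t^k)\ge h_v(x^k,t^k)-2\Lambda\tau_v(s_v)$. Summing over the internal nodes of the path gives
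\[
h_j(x^k,t^k)\ge F(x^k)-2\Lambda\sum_{v\ne j}\tau_v(s_v).
\]
The vector $q^k-(\xi,0)$ is a subgradient of $h_j$ at $(x^k,t^k)$. So \eqref{eq:cut} implies
\[
h_j(x,t)\ge h_j(x^k,t^k)-\ip\xi{x-x^k}.
\]
By (c) and $2\omega\sqrt d\le1$,
\[
|\ip\xi{x-x^k}|\le|\ip\xi{x^\circ-x^k}|+2\omega\|\xi\|\le3\Lambda\tau_j(s_j).
\]
The last three displays give $F(x^k)\le h_j(x,t)+b_j$. By \eqref{eq:target}, we conclude that $F(x^k)\le F(x^\circ)+\bar b+7\omega$.

By (b), the value of $F$ at the returned point exceeds $F(x^k)$ by at most $2\Lambda\beta$. Using \eqref{eq:bbar} and \eqref{eq:small}, it exceeds $F(x^\circ)$ by at most
\[
5\Lambda(D+1)\beta+7\omega\le\frac\alpha{144}+\frac\alpha{144}=\frac\alpha{72}.
\]
This proves the lemma for the tree solver.\qed

\subsection{Proof of Lemma~\ref{lem:solver} for the proximal solver}\label{app:prox}

We follow the potential argument of \cite{Def} and keep track of the noise. Let $\psi$ equal $\frac\alpha2\|\cdot\|^2$ on $\cB$ and $+\infty$ elsewhere. By the optimality of $x^\circ$, there are $g_m\in\partial f_m(x^\circ)$ whose mean $\bar g$ satisfies $-\bar g\in\partial\psi(x^\circ)$. Put $y_m^\circ:=g_m-\bar g\in\partial(f_m+\psi)(x^\circ)$. Then $\sum_my_m^\circ=0$ and $\sum_m\|y_m^\circ\|^2\le M$. The potential
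\[
\Phi:=\|x-x^\circ\|^2+\gamma^2\sum_m\|y_m-y_m^\circ\|^2
\]
is initially at most $2$.

Consider one iteration. The vector $q:=(w-p)/\gamma$ lies in $\partial(f_m+\psi)(p)$. Strong convexity gives $\ip{p-x^\circ}{q-y_m^\circ}\ge\alpha\|p-x^\circ\|^2$. Hence
\[
(1+2\gamma\alpha)\|p-x^\circ\|^2+\gamma^2\|q-y_m^\circ\|^2\le\|w-x^\circ-\gamma y_m^\circ\|^2 .
\]
Over the random choice of $m$, the vector on the right has mean $x-x^\circ$. Its expected squared norm is therefore at most $\|x-x^\circ\|^2+\frac{\gamma^2}M\sum_i\|y_i-y_i^\circ\|^2$.

Let $\xi$ be the error of the release. The new values of $x$ and $y_m$ are $p+\xi$ and $q-\xi/\gamma$. Since $\xi$ is conditionally centered, the new potential $\Phi^+$ satisfies
\begin{equation}\label{eq:pot}
\E\Phi^+\le\E\Phi-2\gamma\alpha\,\E\|p-x^\circ\|^2+2\,\E\|\xi\|^2 .
\end{equation}
The count $s$ of the chosen client has mean at most $1+K/M\le2K/M$. So by (F1),
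\[
\E\|\xi\|^2\le2d\sigma^2\cdot\frac{2K}M=\frac{8H\kappa^2K}M=:W .
\]
Sum \eqref{eq:pot} over the $K$ iterations, and use $\E\|p+\xi-x^\circ\|^2\le\E\|p-x^\circ\|^2+W$. By convexity, the output $\bar x$ satisfies
\[
\E\|\bar x-x^\circ\|^2\le\frac{\sqrt M}{\alpha K}+\frac{\sqrt M\,W}\alpha+W .
\]
Since $\alpha\le1/\sqrt M$, we have $288\sqrt M/\alpha\le K\le576\sqrt M/\alpha$. The first term is thus at most $1/288$. The other two are $O(H\kappa^2/\alpha^2)$, so their sum is at most $1/288$ by \eqref{eq:cond}. Markov's inequality now gives $\Pr(\|\bar x-x^\circ\|>1/6)\le36/144=1/4$.\qed

\subsection{Proof of Lemma~\ref{lem:solver} for the scalar solver}\label{app:scalar}

Fix a vector $g$ with $\|g\|\le1$, and let $X:=\ip ug$. Then $\E[Xu]=g$, $\E X^2\le1$ and $\Pr(|X|>r)\le2e^{-r^2/2}$. The coordinates of $u$ are orthonormal random variables. By Bessel's inequality, clipping $X$ changes $\E[Xu]$ by a vector whose squared norm is at most
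\[
\E(|X|-\zeta)_+^2\le\int_0^\infty4r\,e^{-(\zeta+r)^2/2}\,dr\le4e^{-\zeta^2/2}=(2\cdot10^{-7}\alpha)^2 .
\]
So, given the past, the mean of the step direction $\widehat au+\alpha x$ is within $2\cdot10^{-7}\alpha$ of a subgradient of $F$ at $x$.

The count $s$ of the chosen client again has mean at most $2K/M$. By (F1),
\[
\E\|\widehat au+\alpha x\|^2\le2d\Big(1+2\sigma^2\cdot\frac{2K}M\Big)+2\le V .
\]
Let $x^k$ and $g^k$ be the query point and the step direction in iteration $k$. Since the projection is nonexpansive,
\[
\|x^{k+1}-x^\circ\|^2\le\|x^k-x^\circ\|^2-2\eta\ip{g^k}{x^k-x^\circ}+\eta^2\|g^k\|^2 .
\]
Summing over $k$ gives $\E\sum_k\ip{g^k}{x^k-x^\circ}\le\frac1{2\eta}+\frac{\eta VK}2=\sqrt{VK}$. By convexity and $\|x^k-x^\circ\|\le2$, the output $\bar x$ satisfies
\[
\E F(\bar x)-F(x^\circ)\le\sqrt{\frac VK}+4\cdot10^{-7}\alpha\le\frac{2\alpha}{\sqrt{10^7}}+4\zeta\sqrt H\,\kappa+4\cdot10^{-7}\alpha\le\frac\alpha{288},
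\]
where the last step uses \eqref{eq:cond}. By Markov's inequality, $F(\bar x)\le F(x^\circ)+\alpha/72$ with probability at least $3/4$.\qed

\end{document}
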